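# Activation Functions of Several Variables Save a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the number of neurons needed to approximate a periodic function of $s$ variables by a network with one hidden layer and a prescribed periodic activation function. The general theorem of Mhaskar and Micchelli uses at least a constant multiple of $n^s$ neurons to match the trigonometric polynomials of order $n$. We prove that $\mathcal O(n^s/\log n)$ neurons suffice, in the uniform norm, for every activation function of two or more variables whose Fourier coefficients are nonzero and decrease regularly in modulus. No symmetry or positivity is required. We also prove matching lower bounds, and show that no activation function of one variable permits this saving.

## 1 INTRODUCTION

Mhaskar and Micchelli [14, 15] studied networks whose neurons evaluate $\phi(Ax+t)$, where $\phi$ is a periodic function of $d$ variables and $A$ is a $d\times s$ integer matrix. Their networks imitate a trigonometric polynomial. For functions with $r$ bounded derivatives, this method gives at best an error of order $M^{-r/s}$ with $M$ neurons. That order is attained by the activation function $\sin x$. It is optimal when the parameters depend continuously on the target function [4].

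Later work obtained the same order for many other activation functions. Mhaskar [13] did so for smooth nondegenerate ones, and recent constructions appear in [2, 7]. Without the continuity assumption, the usual lower bound is only $(M\log M)^{-r/s}$. This logarithmic gap occurs for translates on the torus [8] and for sigmoidal and spline networks [9, 11]. A logarithm can be saved by using several hidden layers [20]. With one hidden layer, the published improvements on $M^{-r/s}$ known to us use activation functions constructed for that purpose [5, 10].

In this paper we show that, in the setting of [14], the order $(M\log M)^{-r/s}$ is attained by a general class of prescribed activation functions, for all $s\ge d\ge2$. The class contains the periodic Gaussian, Poisson, Matérn and polyharmonic kernels. It is unaffected by changing the phases of the Fourier coefficients.

Section 2 fixes the notation and recalls the theorem of [14]. Section 3 states our general theorem, and Section 4 applies it to classes of smooth functions. Section 5 contains the lower bounds. The general theorem is proved in Section 6, and Section 7 gives our conclusions.

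## 2 NOTATION AND EARLIER ESTIMATES

Let $C^{s*}$ be the class of real continuous functions of $s$ variables, $2\pi$-periodic in each. We write $\|\cdot\|$ for the uniform norm, $\|\cdot\|_p$ for the $L^p$ norm with respect to normalized measure, and $|\cdot|$ for the Euclidean norm. The *spectrum* of a function is the support of its Fourier coefficients. An integer vector is *primitive* if its coordinates have no common factor.

Let $E_n^s(f)$ be the uniform distance from $f$ to the trigonometric polynomials of order at most $n$ in each variable. The de la Vallée Poussin operator $\mathcal V_n$ reproduces these polynomials, has values of order at most $2n$, and is a contraction in $L^2$. It satisfies
$$\|\mathcal V_nf\|\le3^s\|f\|,\qquad \|f-\mathcal V_nf\|\le cE_n^s(f).$$
The letter $c$ denotes positive constants, possibly different at each occurrence. They may depend on the dimensions, the activation function and the fixed exponents, but not on $f$, $n$, $N$ or $M$.

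For $\phi\in C^{d*}$, a *network with $M$ neurons* is a function
$$(2.1)\qquad G(x)=\sum_{j=1}^Md_j\,\phi(A_jx+t_j),\qquad A_j\in\mathbf Z^{d\times s},\quad t_j\in\mathbf R^d,\quad d_j\in\mathbf R .$$
It has *height* at most $H$ if the entries of the $A_j$ are bounded by $H$ and the coordinates of the $t_j/2\pi$ are rationals with denominators at most $H$. The height places no restriction on the $d_j$.

Let $W_r^{s*}$ consist of the $f\in C^{s*}$ whose partial derivatives of order at most $r$ are continuous and have norms summing to at most 1. We put
$$(2.2)\qquad \mathcal E_M(\phi):=\sup_{f\in W_r^{s*}}\ \inf_G\|f-G\|,$$
where $G$ runs over the networks (2.1).

Theorem 3.1 of [14] provides a network with $\mathcal O(n^sN^d)$ neurons such that
$$(2.3)\qquad \|f-G\|\le c\Big\{E_n^s(f)+\frac{E_N^d(\phi)\,n^{s/2}}{m_n}\|f\|\Big\}.$$
Here $m_n$ is the least modulus of the Fourier coefficients of $\phi$ used in the construction. In the radial basis case of [14], one has $d=s$, no Fourier coefficient of $\phi$ vanishes, and $N\ge2n$. The number of neurons then reduces to $\mathcal O(N^s)$.

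## 3 A GENERAL THEOREM

We assume that, for some $\beta>d$,
$$(3.1)\qquad 0<|\hat\phi(k')|\le c\,\Big(\frac{|k|}{|k'|}\Big)^{\beta}|\hat\phi(k)|,\qquad k,k'\in\mathbf Z^d,\quad 0<|k|\le|k'|.$$
We write $\beta_1:=\beta-d+1$.

THEOREM 3.1. *Let $s\ge d\ge2$, let $\phi\in C^{d*}$ satisfy (3.1), and let $0<\alpha<\beta_1$. For all integers $n\ge2$, $N\ge1$ and every $f\in C^{s*}$, there is a network $G$ with at most*
$$(3.2)\qquad c\,\frac{N\,n^s}{\log n}$$
*neurons such that*
$$(3.3)\qquad \|f-G\|\le c\,\big\{E_n^s(f)+N^{-\alpha}\|f\|\big\}.$$
*The height of $G$ is at most $(nN)^c$.*

The factor $n^{s/2}/m_n$ of (2.3) is absent from (3.3). Moreover, for fixed $N$, the number of neurons is of smaller order than the dimension of the space of polynomials being imitated.

Unlike (2.3), the theorem requires (3.1) and uses general integer matrices. The network is also not linear in $f$. By [4], no continuous choice of the parameters can give the rate in Section 4. The restriction $d\ge2$ is necessary by Theorem 5.1.

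The proof has two main parts. First, congruence conditions on $A$ force the unwanted frequencies of all the neurons into one thin set, where they can be cancelled at negligible cost. A few neurons then produce a long exponential sum with comparable amplitudes. Second, we select those sums which are unusually well correlated with the target. The selection gains a factor $\sqrt{\log n}$ in the sampling error, and hence a factor $\log n$ in the number of neurons.

Several tools are borrowed. The congruence conditions adapt Megyesi's example of a set with few directions [17], and the use of quadratic polynomials and several primes in constructions of Kakeya sets [6, 16]. The sampling argument is Maurey's, as used in [1]. The idea that each selected term can carry logarithmically many bits is familiar from sparse regression codes [18]; we implement it with Riesz products. The repeated truncation leading to the uniform norm follows an idea in [3].

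## 4 APPLICATIONS

THEOREM 4.1. *Let $s\ge d\ge2$, let $\phi$ satisfy (3.1), and let $1\le r<s\beta_1$. Then*
$$(4.1)\qquad \mathcal E_M(\phi)\le c\,(M\log M)^{-r/s},\qquad M\ge2 .$$
*This bound is achieved by networks of height at most $M^c$.*

*Proof.* Choose $\alpha<\beta_1$ and $\sigma<s$ with $\sigma\alpha>r$. For $f\in W_r^{s*}$, put $f_0=\mathcal V_1f$ and $f_j=\mathcal V_{2^j}f-\mathcal V_{2^{j-1}}f$. Jackson's theorem gives $\|f_j\|\le c2^{-jr}$ and $\|f-\sum_{j\le J}f_j\|\le c2^{-Jr}$.

For $0\le j\le J$, apply Theorem 3.1 to $f_j$ with $n=2^{j+1}$ and $N=\lceil2^{\sigma(J-j)}\rceil$. The total error and the total number of neurons are at most
$$c\sum_{j\le J}2^{-jr-\sigma\alpha(J-j)}\le c\,2^{-Jr},\qquad c\sum_{j\le J}\frac{2^{js+\sigma(J-j)}}{j+1}\le c\,\frac{2^{Js}}{J},$$
respectively. For large $M$, take the largest $J$ for which the last quantity is at most $M$. For bounded $M$, take $G=0$. ∎

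Thus accuracy $1/n$ on $W_r^{s*}$ requires only $\mathcal O(n^{s/r}/\log n)$ neurons. Table 1 combines this with the lower bounds of the next section. In its last four rows $s\ge d\ge2$, and the order is exact among networks of polynomially bounded height.

Table 1: Number of neurons for accuracy $1/n$ on $W_r^{s*}$, $s\ge2$

| Activation function | Order | Remarks |
|---|---|---|
| Any $\phi$ with $d=1$, or any trigonometric polynomial | at least $n^{s/r}$ | attained by $\sin x$ |
| Gaussian, $\hat\phi(k)=e^{-a\lvert k\rvert^2}$ | $n^{s/r}/\log n$ | all $r$; exact for unrestricted networks if $d=2$ |
| Poisson, $\hat\phi(k)=e^{-a\lvert k\rvert}$ | $n^{s/r}/\log n$ | all $r$ |
| Matérn or polyharmonic, $\hat\phi(k)=(a+\lvert k\rvert^2)^{-b}$ | $n^{s/r}/\log n$ | $2b>d$, $r<s(2b-d+1)$; exact for unrestricted networks if $d=2$, $b\in\mathbf Z$ |
| Any $\phi$ with $\lvert\hat\phi(k)\rvert\asymp\lvert k\rvert^{-\beta}$ | $n^{s/r}/\log n$ | $\beta>d$, $r<s(\beta-d+1)$ |

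## 5 LOWER BOUNDS

THEOREM 5.1. *Let $s\ge2$, $r\ge1$, $M\ge2$ and $\phi\in C^{d*}$.*

(a) *If $d=1$, or if $\phi$ is a trigonometric polynomial, then $\mathcal E_M(\phi)\ge cM^{-r/s}$.*

(b) *If the networks in (2.2) are restricted to height at most a fixed power of $M$, then for every $\phi$ the resulting quantity is at least $c(M\log M)^{-r/s}$.*

(c) *Let $d=2$. Suppose that, for $k\ne0$, either $\hat\phi(k)=e^{-a|k|^2}$ with $a>0$, or $\hat\phi(k)=(a+|k|^2)^{-b}$ with $a\ge0$ and an integer $b\ge2$. Then $\mathcal E_M(\phi)\ge c(M\log M)^{-r/s}$, with no restriction on the parameters.*

We count sign vectors, as in [8, 9]. Warren's theorem [19], in its standard form allowing zeros, states that $D$ real polynomials of degree at most $\Delta$ in $v\le D$ variables have at most $(8e\Delta D/v)^v$ sign vectors in $\{-1,0,1\}^D$.

*Proof.* Let $\mathcal P$ be the set of primitive vectors in $[1,n]^s$, and let $D=|\mathcal P|$. Then $D\ge n^s/2$, because the reciprocals of the squares of the primes sum to less than $1/2$.

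For $\sigma\in\{-1,1\}^{\mathcal P}$, put $T_\sigma(x)=\sum_{m\in\mathcal P}\sigma_m\cos(m\cdot x)$. The average of $\|T_\sigma\|_4^4$ is at most $3D^2$. Hence $\|T_\sigma\|_4^4\le6D^2$ for at least half of all $\sigma$. For these $\sigma$, let
$$f_\sigma=\mathcal V_n\big(T_\sigma\mathbf 1_{\{|T_\sigma|\le50\sqrt D\}}\big).$$
Then $\|f_\sigma-T_\sigma\|_2\le\sqrt D/20$. By Bernstein's inequality, $f_\sigma/(cn^r\sqrt D)\in W_r^{s*}$.

Suppose that the networks under consideration approximate $W_r^{s*}$ to within a sufficiently small multiple of $n^{-r}$. Then each of these $\sigma$ has a network $G$ with $\|T_\sigma-G\|_2\le\sqrt D/10$. By Parseval's identity,
$$(5.1)\qquad \operatorname{sign}\operatorname{Re}\hat G(m)=\sigma_m\quad\text{for all but at most }D/25\text{ points }m\in\mathcal P .$$

A neuron whose matrix has rank at most one has at most one frequency in $\mathcal P$. In case (a), every neuron therefore has at most $c$ frequencies in $\mathcal P$, and (5.1) forces $M\ge cD$. Taking $n^s$ to be a large multiple of $M$ proves (a).

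For (b) and (c), take $n^s$ to be a large multiple of $M\log M$. In particular, $M\le D/100$. Delete the neurons of rank at most one; then (5.1) holds with $D/20$ in place of $D/25$. We claim that the remaining networks produce at most $n^{cM}$ sign vectors. A Hamming ball of radius $D/20$ has at most $2^{0.3D}$ points, so the claim gives $2^{D-1}\le n^{cM}2^{0.3D}$. This contradicts the choice of $n$.

In case (b), there are at most $n^{cM}$ choices of the matrices and the thresholds modulo $2\pi$. For each choice, $\operatorname{Re}\hat G(m)$ is linear in the $d_j$, and Warren's theorem gives the claim.

In case (c), let $B_j$ be a real left inverse of $A_j^T$, and put $\tau_j=B_j^Tt_j$. Then
$$(5.2)\qquad \operatorname{Re}\hat G(m)=\sum_{j:\ m\in A_j^T\mathbf Z^2}d_j\,\hat\phi(B_jm)\cos(\tau_j\cdot m).$$
The set $\mathcal P\cap A_j^T\mathbf Z^2$ is determined by the lattice it generates. That lattice has rank at most two, so it has a reduced basis of vectors of length at most $\sqrt s\,n$. There are consequently at most $n^{cM}$ choices of these sets. Fix one choice.

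The cosine in (5.2) is a polynomial of degree at most $sn$ in the sines and cosines of the coordinates of $\tau_j$. In the Gaussian case, $\hat\phi(B_jm)$ is a monomial of degree at most $s^2n^2$ in the exponentials of the entries of $-aB_j^TB_j$. In the rational case, multiply (5.2) by its positive denominators. In both cases we obtain polynomials of degree at most $n^c$ in at most $cM$ variables. Warren's theorem again gives the claim. ∎

## 6 PROOF OF THE GENERAL THEOREM

We allow complex coefficients $d_j$ and take real parts at the end. Until the last paragraph of the proof, $n$ is sufficiently large. Put
$$L=\log n,\qquad I=\lceil(\log L)^2\rceil,\qquad X=2^{8I},\qquad p=12s+14,\qquad \gamma=\min\{1,(\beta-d)/2\}.$$
Thus $X$ exceeds every fixed power of $L$. We call a quantity *moderate* if it is at most $\exp((\log L)^c)$.

Let $\mathbf e=(1,0,\dots,0)\in\mathbf Z^d$. Small remainders will be measured in the norm
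$$\|g\|_{\mathcal A}:=\sum_{m\in\mathbf Z^s}(1+|m|/n^2)^\gamma\,|\hat g(m)| .$$
The weight is at most 2 when $|m|\le n^2$. If $g$ has at most $D$ frequencies, all in that range, then $\|g\|_{\mathcal A}\le2\sqrt D\,\|g\|_2$.

### 6.1 Two elementary constructions

The first construction is the quadrature of [14, 15]. The second is Maurey's sampling.

LEMMA 6.1. (a) *Let $z$ be a trigonometric polynomial with $D$ terms, and let $N\ge2$. There is a network $G$ with $DN$ neurons such that $\|z-G\|\le cN^{-\beta_1}\|z\|$. If the order of $z$ is at most $nX$, then also $\|z-G\|_{\mathcal A}\le cN^{-1}\|z\|_{\mathcal A}$.*

(b) *If $\|g\|_{\mathcal A}<\infty$, there is a network $G$ with $\lceil n^s/L\rceil$ neurons and height at most $n^c$ such that $\|g-G\|\le cLn^{-s/2}\|g\|_{\mathcal A}$.*

*Proof.* Since $\hat\phi(\mathbf e)\ne0$, we can fix $t_0\in2\pi\mathbf Q^d$ such that $\psi(u):=\phi(u\mathbf e+t_0)$ has $\hat\psi(1)\ne0$. By (3.1), $|\hat\psi(h)|\le c|h|^{-\beta_1}$ for $h\ne0$. Since $\beta_1-\gamma>1$, the function $\psi$ is Hölder continuous of order $\gamma$.

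Part (a) follows from the identity
$$\sum_m\frac{\hat z(m)}{N\hat\psi(1)}\sum_{l=1}^Ne^{-2\pi il/N}\psi\Big(m\cdot x+\frac{2\pi l}N\Big)=\sum_{h\equiv1\ (\mathrm{mod}\ N)}\frac{\hat\psi(h)}{\hat\psi(1)}\,z(hx).$$

For (b), discard the frequencies with $|m|>n^{2+s/\gamma}$. This causes an error of at most $n^{-s}\|g\|_{\mathcal A}$. Since
$$e^{im\cdot x}=\frac1{2\pi\hat\psi(1)}\int_0^{2\pi}\psi(m\cdot x+\tau)e^{-i\tau}\,d\tau,$$
the rest of $g$ is the expectation of a random neuron with coefficient bounded by $c\|g\|_{\mathcal A}$.

Average $M=\lceil n^s/L\rceil$ independent copies. By Hoeffding's inequality, some outcome has error at most $c\|g\|_{\mathcal A}\sqrt{L/M}$ on a grid of mesh $n^{-c}$. For a fine enough grid, Hölder continuity extends this bound to every $x$. It also allows each $\tau/2\pi$ to be rounded to a rational with denominator at most $n^c$. ∎

### 6.2 Isolating many frequencies of one neuron

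Identify $\mathbf Z^2\times\{0\}\subset\mathbf Z^d$ with the Gaussian integers $\mathbf Z[i]$. Put
$$\nu=32I,\qquad K=2^\nu=X^4,\qquad B=(2\nu)!\,X^6,\qquad \zeta_j=1+ijB\quad(1\le j\le\nu).$$
The $2\nu$ numbers $\zeta_j,\bar\zeta_j$ are pairwise coprime. Indeed, a common divisor of two of them divides $B^2$, while each is congruent to 1 modulo $B$.

Let $k_*=\zeta_1\cdots\zeta_\nu$, $\rho=|k_*|$ and $\mu=|\hat\phi(k_*)|$. Let $\mathcal K$ consist of the $K$ numbers obtained from $k_*$ by conjugating some of its factors. They are primitive and pairwise nonparallel, have modulus $\rho$, and are congruent to 1 modulo $B$. Since $\nu$ is even, their arguments lie within $\nu/B$ of multiples of $\pi$. Their first coordinates therefore satisfy
$$(6.1)\qquad (1-X^{-2})\rho\le|k_1|\le\rho,\qquad k\in\mathcal K .$$

For $0\ne k\in\mathbf Z[i]$, define $\varrho(k)=k\bar k_*/(\bar kk_*)$. This number determines the line through $k$. The numbers $\xi_j=(\bar\zeta_j/\zeta_j)^2$ are multiplicatively independent. For $k\in\mathcal K$, $\varrho(k)$ is a product of distinct $\xi_j$.

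Let $\mathcal K^+$ be the set of $k$ for which $\varrho(k)$ lies in the group generated by the $\xi_j$. Its elements are the nonzero integer multiples of products which contain, for each $j$, a positive odd power of exactly one of $\zeta_j,\bar\zeta_j$. By (3.1),
$$(6.2)\qquad \sum_{k\in\mathcal K^+\setminus\mathbf Z\mathcal K}|\hat\phi(k)|\le c\mu K\big((1-B^{-2\beta})^{-\nu}-1\big)\le\mu/X ,$$
where $\mathbf Z\mathcal K$ is the set of integer multiples of elements of $\mathcal K$.

Take $R=\lceil\rho^c\rceil$ with a sufficiently large constant $c\ge1$. Then $R$ is moderate, $R\ge X^{12}$, and
$$(6.3)\qquad \sum_{|k|>R}|k|^\gamma|\hat\phi(k)|\le c\mu\rho^\beta R^{-(\beta-d)/2}\le\mu/X .$$
We call $k\in\mathbf Z^d$ *unwanted* if $0<|k|\le R$ and $k\notin\mathcal K^+$.

LEMMA 6.2. *There are a moderate integer $Q$, a random vector $\mathbf a\in(\mathbf Z/Q\mathbf Z)^d$, and a set $\mathcal Z\subset\mathbf Z/Q\mathbf Z$ of density at least $1-X^{-2}$ with the following properties.*

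(i) *$\Pr(k\cdot\mathbf a=u)=1/Q$ for all $k\in\mathcal K$ and $u\in\mathcal Z$.*

(ii) *The possible values of $k\cdot\mathbf a$, for all unwanted $k$ together, have density at most $R^{-2s-d-1}$.*

*Proof.* Consider the following numbers, where $|e_j|\le R^2$:
$$\prod_j\xi_j^{e_j}\quad(e\ne0),\qquad\qquad \varrho(k)\prod_j\xi_j^{e_j}\quad(k\in\mathbf Z[i]\text{ unwanted}).$$
None equals 1, and there are moderately many of them. Subtract 1 from each and clear denominators. The resulting nonzero Gaussian integers have norms with moderate logarithms, so only moderately many primes divide any of these norms.

Let $J=\lceil c\log R\rceil$ with $c$ large. By the prime number theorem for the progression $1\bmod4$, there are $J$ moderate primes $P\equiv1\pmod4$, with $P>R^2$, which divide none of these norms.

Fix one such $P$. Reduce $\mathbf Z[i]$ to $\mathbf F_P$ by sending $i$ to a square root of $-1$. Every $k\in\mathbf Z[i]$ with $0<|k|\le R$ has nonzero image, and none of the displayed numbers reduces to 1.

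Let $\Phi(\zeta)=\sum_{|e|<R^2}(1-|e|/R^2)\zeta^e$ be the Fejér kernel, which is nonnegative on the unit circle. Choose a character $\chi$ of $\mathbf F_P^\times$ with probability
$$\frac1{P-1}\prod_j\Phi(\chi(\xi_j)).$$
Orthogonality of characters shows that these probabilities sum to 1, and that
$$\mathbf E\chi(\xi_j)=1-R^{-2},\qquad \mathbf E\chi(\varrho(k))=0\quad(k\in\mathbf Z[i]\text{ unwanted}).$$
Put $\theta(k)=|\arg\chi(\varrho(k))|\in[0,\pi]$. The first identity gives $\mathbf E|1-\chi(\xi_j)|^2=2R^{-2}$, and hence $\mathbf E\theta(k)\le3\nu/R$ for $k\in\mathcal K$. Since $\theta\ge1-\cos\theta$, the second gives $\mathbf E\theta(k)\ge1$ for unwanted $k\in\mathbf Z[i]$.

Choose a uniformly random half of the unit circle, and let $\mathcal H\subset\mathbf F_P^\times$ be its preimage under $\chi$. For $y\in\mathbf F_P$, define $\mathbf a(y)\in\mathbf F_P^2\times\{0\}$ by requiring, for $k\in\mathbf Z[i]$,
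$$k\cdot\mathbf a(y)=\begin{cases}y\,k/k_*,&y\in\mathcal H,\\ y\,\bar k/\bar k_*,&y\notin\mathcal H.\end{cases}$$
Let $0<|k|\le R$. Under $y\mapsto k\cdot\mathbf a(y)$, zero has exactly one preimage. A value $u\ne0$ has the two candidate preimages $uk_*/k$ and $u\bar k_*/\bar k$, whose ratio is $\varrho(k)$.

If both candidates lie in $\mathcal H$, or neither does, then $u$ has exactly one preimage. Given $\chi$, this fails with probability $\theta(k)/\pi$. If only the second candidate lies in $\mathcal H$, then $u$ has no preimage. This has probability $\theta(k)/2\pi$.

Call a residue *bad* if, for some $k\in\mathcal K$, it does not have exactly one preimage. The expected density of the bad residues is at most $K\nu/R$. For each unwanted $k\in\mathbf Z[i]$, the expected density of the range is at most $0.9$.

Make these choices independently for the $J$ primes, and combine them by the Chinese remainder theorem. By Markov's inequality, we can fix the sets $\mathcal H$ so that both of the following hold:

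- The residues which are bad modulo some prime have density at most $3JK\nu/R\le X^{-2}$.
- The ranges for all unwanted $k\in\mathbf Z[i]$ have total density at most $3(2R+1)^2(0.9)^J$.

Modulo each prime, let $\mathbf a=\mathbf a(y)$ with an independent uniform $y$.

If $d>2$, take $J$ further moderate primes exceeding $(2R+1)^d$. Modulo each, with an independent uniform $y$, put
$$\mathbf a=\big(y,\ 0,\ y^2,\ (2R+1)y^2,\ \dots,\ (2R+1)^{d-3}y^2\big).$$
For $k\in\mathcal K$, the value $k\cdot\mathbf a=k_1y$ is uniform. For $k\notin\mathbf Z[i]$ with $|k|\le R$, it is a polynomial in $y$ of degree exactly two, so it takes at most two thirds of all values. These $k$ contribute a total density of at most $(2R+1)^d(2/3)^J$.

Let $Q$ be the product of all the primes used, and let $\mathcal Z$ consist of the residues which are bad modulo none of them. Then $Q$ is moderate and (i) holds. Property (ii) holds when the constant in $J$ is large enough. ∎

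Call $A\in\mathbf Z^{d\times s}$ *admissible* if its entries are bounded by $nX$ and its first column, modulo $Q$, is a possible value of $\mathbf a$. Let $S$ be the set of all $A^Tk$ with $A$ admissible and $k$ unwanted. By Lemma 6.2(ii),
$$|S|\le c(RnX)^sR^{-2s-d-1}.$$
Put $\mathcal T=\frac{2\pi}{2R+1}\{0,\dots,2R\}^d$. The neurons
$$(6.4)\qquad \phi\big((m\cdot x)\mathbf e+\tau\big),\qquad m\in S,\quad \tau\in\mathcal T,$$
number at most $cn^s/R\le n^s/L$. Every stage of the construction shares them, so they need to be counted only once. We define the *cost* of a network to be the number of its other neurons.

LEMMA 6.3. *Let $A$ be admissible, let $t\in\mathcal T$, and let $N$ be a power of two with $2\le N\le X^6$. There is a network of cost at most $N$ which equals*
$$(6.5)\qquad \sum_{\substack{h\equiv1\ (\mathrm{mod}\ N)\\ |h|\le R/\rho}}\varphi_h(hx)+g(x),\qquad \|g\|_{\mathcal A}\le c/X,$$
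*where*
$$\varphi_h(x)=\sum_{k\in\mathcal K}a_{k,h}\,e^{i(A^Tk)\cdot x},\qquad a_{k,h}=\mu^{-1}\hat\phi(hk)\,e^{ihk\cdot t}.$$

*Proof.* We have
$$\frac1{N\mu}\sum_{l=1}^Ne^{-2\pi il/N}\phi\Big(Ax+t+\frac{2\pi l}N\mathbf e\Big)=\frac1\mu\sum_{k_1\equiv1\ (\mathrm{mod}\ N)}\hat\phi(k)e^{ik\cdot(Ax+t)} .$$
Since $N$ divides $B$, the terms with $k\in\mathbf Z\mathcal K$ and $|k|\le R$ give the sum in (6.5). By (6.2) and (6.3), the other terms from $\mathcal K^+$ and those with $|k|>R$ can be placed in $g$.

The unwanted terms remain. Their frequencies lie in $S$, and their coefficients have absolute sum at most $c/\mu$. Cancel each exponential $e^{im\cdot x}$ among them by using
$$\frac1{|\mathcal T|\hat\phi(\mathbf e)}\sum_{\tau\in\mathcal T}e^{-i\tau_1}\phi\big((m\cdot x)\mathbf e+\tau\big)=\sum_{k\equiv\mathbf e\ (\mathrm{mod}\ 2R+1)}\frac{\hat\phi(k)}{\hat\phi(\mathbf e)}\,e^{ik_1m\cdot x}.$$
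This has cost zero. Every term on the right other than $k=\mathbf e$ has $|k|>R$. By (6.3), the total error of the cancellation has $\mathcal A$-norm at most $(c/\mu)(\mu/X)$. ∎

By (3.1), $|a_{k,1}|$ lies between two positive constants, and $|a_{k,h}|\le c|h|^{-\beta}$.

### 6.3 Random admissible matrices

For $1\le l\le I$, choose a prime $P_l$ between $n^{1/(8l^2)}$ and twice that number. These primes are distinct, and $QP_1\cdots P_I\le n^{1/4}$. Every fixed positive power of $P_l$ exceeds every moderate quantity, uniformly in $l$.

Fix an integer $n'$ with $n\le n'\le nX$. A *cell of depth $l$*, where $0\le l\le I$, is specified by sets $W_j$ of lines through the origin in $\mathbf F_{P_j}^s$, for $1\le j\le l$. It consists of the integer points of $[-n',n']^s$ whose reduction modulo each of these $P_j$ is a nonzero point on a line in $W_j$. For such a cell $U$, put
$$D_U=(2n'+1)^s\prod_{j\le l}(P_j-1)|W_j|P_j^{-s}.$$
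Counting by residue classes gives $|U|\le2D_U$. If $U$ is nonempty, then $D_U\ge n^{s/2}$. Empty cells need no neurons and will be ignored.

LEMMA 6.4. *Let $U$ be a cell of depth $l-1$, where $1\le l\le I$. Put $P=P_l$, and write $[m]$ for the line spanned by $m$ modulo $P$. There are a set $U_0\subset U$ with $|U\setminus U_0|\le cD_UX^{-2}$ and a random admissible matrix $A$ such that the vectors $Y_k=A^Tk$, $k\in\mathcal K$, have the following properties.*

(i) *They belong to $U$, are nonzero modulo $P$, and span distinct lines $[Y_k]$.*

(ii) *$\Pr(Y_k=m)\ge1/(2D_U)$ for $m\in U_0$.*

(iii) *For $k\ne k'$, every $m$ and every line $\ell$,*
$$\Pr(Y_k=m,\ [Y_{k'}]=\ell)\le\frac{cQ}{PD_U},\qquad \Pr(Y_k-Y_{k'}=m)\le\frac1P .$$

*Proof.* Put $Q'=QP_1\cdots P_l$. Choose a matrix $A_0$ with entries in $[0,Q')$ by making the following independent choices.

- Modulo $Q$, the first column is $\mathbf a$, and the other columns are independent and uniform.
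- Modulo $P_j$, for $j<l$, the first row is uniform among the nonzero points on the lines in $W_j$. The other rows vanish.
- Modulo $P$, the first two rows form a uniformly chosen linearly independent pair. The other rows vanish.

Let $A=A_0+Q'A_1$, where the entries of $A_1$ are independent. Those in the first row are uniform integers in $[-H,H]$, with $H=\lfloor(n'-\sqrt n)/(Q'\rho)\rfloor$. Those in the second row are uniform integers in $[1,R^2]$. The others vanish.

Then $A$ is admissible and $Y_k\in[-n',n']^s$. Modulo $P_j$, for $j<l$, the vector $Y_k$ is a nonzero multiple of the first row of $A$. Distinct $k,k'\in\mathcal K$ are linearly independent modulo $P$, so $(Y_k,Y_{k'})$ is uniform among the linearly independent pairs in $\mathbf F_P^s$. This proves (i) and the second inequality in (iii).

Since $k_1$ and $k_2$ are coprime, an equation $k_1y+k_2y'=u$ determines $y'$ modulo $k_1$, and $y'$ determines $y$. Hence it has at most $(1+o(1))R^2/|k_1|$ solutions with $|y|\le H$ and $1\le y'\le R^2$. It has at least $(1-o(1))R^2/|k_1|$ such solutions if $|u|\le|k_1|H-R^3$. By (6.1), for $m\equiv A_0^Tk\pmod{Q'}$,
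$$\Pr(Y_k=m\mid A_0)\le(1+o(1))\,(Q'/2n')^s .$$
The corresponding lower bound holds if all coordinates of $m$ are bounded by $(1-2X^{-2})n'$.

Let $U_0$ consist of the points of $U$ in this smaller cube which are nonzero modulo $P$ and have first coordinate in $\mathcal Z$ modulo $Q$. Counting by residue classes gives the stated bound on $|U\setminus U_0|$. For $m\in U_0$, Lemma 6.2(i) gives
$$\Pr\big(A_0^Tk\equiv m\ (\mathrm{mod}\ Q')\big)=(1+o(1))\,(2n'/Q')^s/D_U ,$$
which proves (ii). For arbitrary $m$, this probability is at most $Q$ times as large. Prescribing $[Y_{k'}]$ as well multiplies it by at most $(P-1)/(P^s-P)\le1/P$. This proves the first inequality in (iii). ∎

### 6.4 The logarithmic gain

From now on, errors are written in the form
$$(6.6)\qquad \sum_{0<|h|\le R}F_h(hx)+g(x),$$
where each $F_h$ has its spectrum in the cell under consideration.

LEMMA 6.5. *Let $U$ be a cell of depth $l-1$, where $1\le l\le I$, and let $z$ have spectrum in $U$ with $\|z\|_2\le1$. Let $X^{-1}\le q\le1/2$, let $M\ge D_U/X^2$ be an integer, and let $N$ be as in Lemma 6.3. There are a cell $U'\subset U$ of depth $l$, a polynomial $z'$ with spectrum in $U'$, and a network $G$ of cost at most $NM$ such that*
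$$(6.7)\qquad D_{U'}\le8qD_U,\qquad \|z'\|_2\le4q^{-1/2},$$
*and $z-z'-G$ has the form (6.6) with*
$$(6.8)\qquad \|F_1\|_p+N^{\beta-1}\sum_{h\ne1}|h|\,\|F_h\|_p\le\frac{c\,l}q\sqrt{\frac{D_U}{ML}},\qquad \|g\|_{\mathcal A}\le\frac{c\sqrt{D_U}}X .$$

*Proof.* We use the notation of Lemma 6.4. Remove from $z$ the terms outside $U_0$ and those with $|\hat z(m)|>X/\sqrt{D_U}$. Their $\mathcal A$-norm is at most $c\sqrt{D_U}/X$, so they can be placed in $g$. We continue to write $z$ for what remains.

*Splitting the target.* For the lines $\ell$ in $\mathbf F_P^s$, take independent variables $\theta_\ell\in\{0,1\}$ with mean $q$, and put $\epsilon_\ell=q-\theta_\ell$. Define $U'$ by $W_l=\{\ell:\theta_\ell=1\}$, and set
$$z'=\frac1q\sum_m\theta_{[m]}\hat z(m)e^{im\cdot x},\qquad\text{so that}\qquad z-z'=\frac1q\sum_m\epsilon_{[m]}\hat z(m)e^{im\cdot x}.$$
By Markov's inequality, (6.7) fails with probability at most $3/16$.

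*A weight on the neurons.* Let $\omega=(A,t)$, where $A$ comes from Lemma 6.4 and $t$ is independent and uniform on $\mathcal T$. Put
$$\pi(m)=\sum_{k\in\mathcal K}|a_{k,1}|^2\Pr(Y_k=m),\qquad u_k=\frac{\overline{a_{k,1}}\,\hat z(Y_k)}{q\,\pi(Y_k)},\qquad \Sigma^2=\frac{D_U}{q^2K}.$$
On $U_0$ we have $\pi(m)\ge cK/D_U$. Since $K=X^4$, it follows that
$$\mathbf E_\omega\sum_k|u_k|^2\le c\Sigma^2,\qquad |u_k|\le c\Sigma/X .$$
Define
$$\lambda=\lambda(\omega)=\frac2{\sqrt{\log P}}\Big(\Sigma+\Big(\sum_k|u_k|^2\Big)^{1/2}\Big).$$
Then $|u_k|\le\lambda\le cX\Sigma$ and $\sum_k|u_k|^2/\lambda^2\le\frac14\log P$. Put
$$w=\lambda\Big\{\prod_k\Big(1+\frac{\operatorname{Re}u_k}\lambda\,\epsilon_{[Y_k]}\Big)-1\Big\}+i\lambda\Big\{\prod_k\Big(1+\frac{\operatorname{Im}u_k}\lambda\,\epsilon_{[Y_k]}\Big)-1\Big\}.$$
For fixed $\omega$, the variables $\epsilon_{[Y_k]}$ are independent by Lemma 6.4(i). Both products are therefore nonnegative with mean 1, and
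$$(6.9)\qquad \mathbf E_\epsilon|w|\le4\lambda,\qquad \mathbf E_\epsilon|w|^2\le2\lambda^2P^{1/4}\le cX^2\Sigma^2P^{1/4}.$$

*The weighted mean.* Let $w_k=w-u_k\epsilon_{[Y_k]}$. Every monomial in $w_k$ contains some $\epsilon_{[Y_j]}$ with $j\ne k$. By orthogonality of the monomials, $w_k$ satisfies the second bound in (6.9). For $h$ as in (6.5),
$$\mathbf E_\omega[w\varphi_h]=\mathbf E_\omega\sum_ku_k\epsilon_{[Y_k]}a_{k,h}e^{iY_k\cdot x}+\Delta_h,\qquad \Delta_h:=\mathbf E_\omega\sum_kw_ka_{k,h}e^{iY_k\cdot x}.$$
If $h=1$, the first term equals $z-z'$, by the definition of $u_k$. If $h\ne1$, it vanishes, since $k$ is primitive and $\mathbf E_te^{i(h-1)k\cdot t}=0$.

Expand $\|\Delta_h\|_2^2$ using an independent copy $\omega'$, and average over $\epsilon$. The term indexed by $k,k'$ vanishes unless $Y_k=Y'_{k'}$ and $[Y_j]=[Y'_{j'}]$ for some $j\ne k$ and some $j'$. Lemma 6.4(iii), (6.9) and the Cauchy–Schwarz inequality give
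$$(6.10)\qquad \mathbf E_\epsilon\|\Delta_h\|_2^2\le c|h|^{-2\beta}K^4\frac Q{PD_U}\,X^2\Sigma^2P^{1/4}\le|h|^{-2\beta}P^{-1/2}.$$
Similarly, with $w'=w(\omega')$, let
$$\Theta=\mathbf E_{\omega,\omega'}\Big[|w|\,|w'|\sum_{k\ne j,\ k'\ne j'}\mathbf 1\{Y_k-Y_j=Y'_{k'}-Y'_{j'}\}\Big].$$
The same estimates give $\mathbf E_\epsilon\Theta\le cK^4X^2\Sigma^2P^{-3/4}$.

Put $\Lambda=c\Sigma/\sqrt{\log P}$ with $c$ large. By Markov's inequality, we can fix $\epsilon$ so that (6.7) holds together with
$$(6.11)\qquad \mathbf E_\omega|w|\le\Lambda,\qquad \sum_h\|\Delta_h\|_2\le cP^{-1/4},\qquad \Theta\le\Lambda^2P^{-1/2}.$$
The function $\sum_h\Delta_h(hx)$ then has $\mathcal A$-norm at most $\sqrt{D_U}/X$.

*Sampling.* Draw $\omega$ with its original probability multiplied by $|w|/\Lambda$, and take the network (6.5) multiplied by $\Lambda w/|w|$. With the remaining probability, take the zero network. Let $\Xi_h$ be the resulting multiple of $\varphi_h$. Then $\mathbf E\Xi_h=\mathbf E_\omega[w\varphi_h]$ and $|\Xi_h|\le c\Lambda K|h|^{-\beta}$. Moreover,
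$$\mathbf E|\Xi_h(x)|^2\le c|h|^{-2\beta}\Lambda^2K+\Lambda|V_h(x)|,$$
where
$$V_h(x)=\mathbf E_\omega\Big[|w|\sum_{k\ne j}a_{k,h}\overline{a_{j,h}}\,e^{i(Y_k-Y_j)\cdot x}\Big].$$
By (6.11), $\|V_h\|\le c|h|^{-2\beta}\Lambda K^2$ and $\|V_h\|_2\le c|h|^{-2\beta}\Lambda P^{-1/4}$. Hence
$$\|V_h\|_{p/2}\le c|h|^{-2\beta}\Lambda K^2P^{-1/p}\le|h|^{-2\beta}\Lambda .$$

Let $G$ be the average of $M$ independent draws. Let $F_h$ be $\mathbf E\Xi_h$ minus the sample mean of $\Xi_h$. Rosenthal's inequality [12] gives
$$\mathbf E|F_h(x)|^p\le c\big\{(\mathbf E|\Xi_h(x)|^2/M)^{p/2}+M^{1-p}\,\mathbf E|\Xi_h(x)|^p\big\}.$$
Integrate in $x$. Since $M\ge K^2$ and $\log P\ge L/(8l^2)$, we obtain
$$\mathbf E\|F_h\|_p\le c|h|^{-\beta}\Lambda\sqrt{K/M}\le c|h|^{-\beta}\,\frac lq\sqrt{\frac{D_U}{ML}} .$$
As $\beta>2$, the sum of $|h|^{1-\beta}$ over $h\equiv1\pmod N$, $h\ne1$, is at most $cN^{1-\beta}$. Thus the first inequality in (6.8) holds in expectation, and hence for some outcome. The remainders from (6.5) contribute at most $c\Lambda/X\le c\sqrt{D_U}/X$ to $\|g\|_{\mathcal A}$. ∎

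### 6.5 Induction on the depth

The polynomial $z'$ may have a larger norm than $z$, but it lives on a much smaller cell. It can therefore be treated recursively.

LEMMA 6.6. *There are numbers $\Gamma_l,\eta_l$, for $0\le l\le I$, with $\Gamma_0,\Gamma_1\le c/L$ and $\eta_0,\eta_1\le X^{-1/3}$, such that the following holds. Let $U$ be a cell of depth $l$, let $z$ have spectrum in $U$ with $\|z\|_2\le1$, and let $N$ be a power of two with $2\le N\le2^{34l}X$. There is a network $G$ of cost at most $\Gamma_lND_U$ such that $z-G$ has the form (6.6) with*
$$\|F_1\|_p\le\tfrac12,\qquad \sum_{h\ne1}|h|\,\|F_h\|_p\le N^{1-\beta},\qquad \|g\|_{\mathcal A}\le\eta_l\sqrt{D_U}.$$

*Proof.* At depth $I$, use Lemma 6.1(a) with $X$ in place of $N$, and take every $F_h=0$. This gives $\Gamma_I=cX$ and $\eta_I=c/X$.

Assume the statement at depth $l$, and let $U$ have depth $l-1$. All permitted values of $N$ are at most $X^6$. Apply Lemma 6.5 with $q=2^{-60}$ and $M=\lceil cl^2D_U/L\rceil$, where $c$ is so large that the first bound in (6.8) is at most $1/4$. We obtain $\|z'\|_2\le2^{32}$ and $D_{U'}\le2^{-57}D_U$.

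Apply the induction hypothesis on $U'$, with $2^{34}N$ in place of $N$ and with the appropriate scaling. Apply it first to $z'$, then to the resulting $F_1$, and so on, 34 times in all. Since $\|\cdot\|_2\le\|\cdot\|_p$, the last $F_1$ has $L^p$ norm at most $1/4$, and the $L^2$ norms of the 34 inputs sum to at most $2^{33}$.

The terms with $h\ne1$ from these applications contribute at most
$$2^{33}(2^{34}N)^{1-\beta}\le N^{1-\beta}/2.$$
The cost is at most $34\cdot2^{34}\cdot2^{-57}\,\Gamma_lND_U$. The remainders have total norm at most $2^{33}2^{-57/2}\eta_l\sqrt{D_U}$. We may therefore take
$$\Gamma_{l-1}=cl^2/L+2^{-17}\Gamma_l,\qquad \eta_{l-1}=c/X+23\,\eta_l .$$
Since $X=2^{8I}$, these recurrences give the stated bounds. ∎

We record a version with lower cost and larger error. Let $z$ have order at most $n'$, and let $X^{-1}\le q\le1/2$. Apply Lemma 6.5 to the cell of depth zero with $N=2$ and $M=\lceil qD_U/L\rceil$. Then apply Lemma 6.6 once to $z'$. The result is a network of cost at most $cq(n')^s/L$ whose error has the form (6.6) with
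$$(6.12)\qquad \sum_h|h|\,\|F_h\|_p\le cq^{-2}\|z\|_2,\qquad \|g\|_{\mathcal A}\le cX^{-1/3}(n')^{s/2}\|z\|_2 .$$

### 6.6 Passage to the uniform norm

Normalize $\|f\|=1$, and put $z_0=\mathcal V_nf$ and $b=\beta_1/(\beta_1-\alpha)$. Suppose first that $N$ is a power of two with $2\le N\le L^b$. Put
$$\delta=N^{1-\beta},\qquad n_j=2^{j+1}n,\qquad q_j=2^{-(s+1)j},\qquad J=\lceil\log_2L\rceil .$$
Then $n_J\le nX$ and $q_J\ge1/X$.

For $0\le j\le J$, we construct a polynomial $z_j$ of order at most $n_j$ and a network $G_j$ such that
$$(6.13)\qquad z_j-G_j=\sum_hF_{j,h}(hx)+g_j,\qquad \sum_h|h|\,\|F_{j,h}\|_p\le c\,\delta q_j .$$
Each $F_{j,h}$ will have order at most $n_j$, and $\|g_j\|_{\mathcal A}\le cX^{-1/3}n_j^{s/2}$.

For $j=0$, apply Lemma 6.6 at depth zero to $z_0$, then to the resulting $F_1$, and so on, $\lceil\log_2(1/\delta)\rceil$ times in all. This gives (6.13) at cost at most $cN(\log N)n^s/L$.

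For $j\ge1$, we shall arrange that
$$(6.14)\qquad \|z_j\|_2\le\delta q_j^3 .$$
Then (6.12), with $q=q_j$ and $n'=n_j$, gives (6.13) at cost at most $c2^{-j}n^s/L$.

Assign the *level* $l+\lceil\log_2|h|\rceil$ to the term $F_{l,h}(hx)$, and let $T_j$ be the sum of the terms of level $j$. It is determined by steps $0,\dots,j$ and has order at most $n_j$. By (6.13),
$$\|T_j\|_p\le c\delta\sum_{l\le j}2^{l-j}q_l\le c_1\delta2^{-j}.$$
Let $T_j^\sharp$ equal $T_j$ where $|T_j|>Cc_1\delta2^{-j/2}$, and zero elsewhere. Define $z_{j+1}=\mathcal V_{n_j}T_j^\sharp$. Then
$$\|z_{j+1}\|_2\le\|T_j^\sharp\|_2\le c_1\delta2^{-j}\big(C^{-1}2^{-j/2}\big)^{p/2-1}.$$
We have $p/2-1=6(s+1)$, and $c_1$ does not depend on $C$. A sufficiently large constant $C$ therefore gives (6.14) for $j+1$. Also,
$$\|T_j-z_{j+1}\|=\|\mathcal V_{n_j}(T_j-T_j^\sharp)\|\le c\,\delta2^{-j/2}.$$

Summing (6.13) over $0\le j\le J$ gives
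$$z_0-\sum_{j\le J}G_j=\sum_{j<J}(T_j-z_{j+1})+g,$$
where $g$ consists of the $g_j$ and all terms of level at least $J$. The sum on the right has uniform norm at most $c\delta$. Furthermore,
$$\|g\|_{\mathcal A}\le c\sum_{j\le J}n_j^{s/2}\big(X^{-1/3}+2^{j-J}\delta q_j\big)\le c\,n^{s/2}\delta/L .$$
By Lemma 6.1(b), a further $\lceil n^s/L\rceil$ neurons approximate $g$ uniformly to within $c\delta$. Counting also the shared neurons (6.4), we have approximated $z_0$ to within $cN^{1-\beta}$ with at most $cN(\log N)n^s/L$ neurons.

For an arbitrary $N\le L^b$, use this result with a power of two in $[2,L^b]$ comparable to $N/\log(2N)$. Since $\alpha<\beta_1\le\beta-1$, the error is at most $cN^{-\alpha}$, and the number of neurons is at most $cNn^s/L$.

If $N>L^b$, apply Lemma 6.1(a) to $z_0$ with $\lceil N/L\rceil+1$ in place of $N$. The number of neurons is again at most $cNn^s/L$, and the error is at most $c(N/L)^{-\beta_1}\le cN^{-\alpha}$.

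For the finitely many $n$ not yet covered, use the uniform estimate in Lemma 6.1(a) with $N+1$. In every case $\|f-z_0\|\le cE_n^s(f)$, and all the neurons used have height at most $(nN)^c$. Taking real parts completes the proof of Theorem 3.1. ∎

## 7 CONCLUSIONS

For the periodic networks of [14], the number of variables of the activation function affects the order of approximation. With one variable, accuracy $1/n$ on $W_r^{s*}$ requires at least a constant multiple of $n^{s/r}$ neurons. With two or more variables, every activation function satisfying (3.1) needs only $\mathcal O(n^{s/r}/\log n)$ neurons, provided $r<s(\beta-d+1)$.

This order is exact for every such function among networks of polynomially bounded height. It is exact without restrictions for the bivariate kernels in Theorem 5.1(c). The results are asymptotic, and the constants in the proof are very large. They concern periodic activation functions only, since a periodized neuron with a large matrix is a sum of many nonperiodic neurons.
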